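\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\ax}{\textbf{AX}$^{up}$}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}

\title{Stationary Upper Probabilities:\\
The Natural Extension of a Finite Assessment Is Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
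\maketitle

\begin{abstract}
We consider a stationary upper probability for a finite-valued process in discrete time, subject to finitely many rational upper bounds on events of finite duration. We show that the tightest bound implied for any other such event can be computed to arbitrary precision, with no regularity assumption, although comparing it exactly with a rational number is undecidable. The proof rests on a general approximation theorem: finitely many nonnegative sequences of at most exponential growth can be approximated by nonnegative linear recurrence sequences that satisfy all the same linear difference equations with constant coefficients. The theorem also shows that the maximal controlled invariant set of a rational discrete-time linear system with bounded polyhedral constraints can be computed to arbitrary precision.
\end{abstract}

\section{Introduction}

What we know about a process often does not depend on the date, even when the process does. Suppose that a machine is inspected every day, and that all we know is that a broken machine stays broken. A stationary probability measure cannot represent this sensibly. It makes the machine as likely to be broken tomorrow as today, and so gives probability 0 to a breakdown. A set of measures has no such difficulty. For each day, take the measure under which the machine breaks on that day. The resulting upper probability is stationary, although none of the measures is, and it gives the value 1 to a breakdown tomorrow. Stationary upper and lower probabilities have been studied as models of physical noise (Grize \& Fine, 1987) and as models of symmetric information (Walley, 1991; de Cooman \& Miranda, 2007).

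Halpern and Pucella (2002) (HP from now on), building on the logic of Fagin, Halpern, and Megiddo (1990), show how to reason about upper probabilities in the absence of time. They give a complete axiomatization and a small-model theorem, from which they obtain a decision procedure. Both results rest on reducing an apparently infinite problem to a finite system of linear inequalities. We ask how much of this survives stationarity.

The basic inference problem is the following. We are given an \emph{assessment}, that is, finitely many rational upper bounds on the upper probabilities of events, each involving finitely many days. We want the best upper bound that follows for another such event when the upper probability is stationary. In Walley's terminology, this is the \emph{natural extension}. For a single stationary measure, the answer is the value of one linear program. For a stationary upper probability, the individual measures may change forever, and the linear program is infinite. Truncating it at longer and longer horizons gives bounds that decrease to the answer. This is not yet an algorithm, since nothing tells us when to stop, and the limit of a computable decreasing sequence need not be computable.

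We show that a sufficient horizon can always be computed (Theorem~\ref{t:main}). The reason is a replacement for the small-model theorem. Every value below the natural extension is exceeded in a model of the assessment generated by one time-dependent Markov chain, whose probabilities are given by linear recurrences (Theorem~\ref{t:models}). This model satisfies the assessment exactly, including any precise or zero probabilities that it prescribes. The result cannot be improved to an exact procedure: it is undecidable whether the natural extension is at least a given rational (Theorem~\ref{t:undec}).

Most of the work goes into an approximation theorem for nonnegative sequences (Theorem~\ref{t:approx}), which applies to any process whose consecutive states are constrained to lie in a polytope. It shows that the set of states from which such a process can continue forever is computable to arbitrary precision, and that membership in this set can be decided at every rational point off its relative boundary (Theorem~\ref{t:kernel}).

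This set has been studied under several names. In control theory it is the maximal controlled invariant set. The approximation methods with guarantees that we know of assume controllability or an interior or contraction condition (Blanchini, 1999; Rungger \& Tabuada, 2017). In verification it is the set of safe distributions of a Markov decision process. Akshay, Genest, and Vyas (2018) decide whether it is empty. Akshay, Chatterjee, Meggendorfer, and \v{Z}ikeli\'c (2023) note that membership is as hard as the Positivity problem for linear recurrences, and give tests that search for affine invariants. Neumann (2021) and Akshay, Bazille, Genest, and Vahanwala (2024) study robust forms of Positivity, where there is no choice of successor. Closest to our approximation theorem is the work of Karimov, Ouaknine, and Worrell (2026), who decide whether a linear constraint loop has an infinite run over the reals, using exponential polynomials as witnesses. Their run may start anywhere. Ours must start near a prescribed state, so we must also steer an arbitrary run into one of finite description. Imprecise Markov chains (de Cooman, De Bock, \& Lopatatzidis, 2014) avoid the difficulty by bounding transition probabilities state by state, so that every finite run can be continued.

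Section~\ref{s:approx} states the approximation theorem and its geometric form. Section~\ref{s:logic} adds time to the HP logic and constructs the finitely described models. Section~\ref{s:compute} gives the algorithm and its limits. The approximation theorem is proved in Appendix~\ref{a:approx}, and the undecidability result in Appendix~\ref{a:undec}.

\section{Approximating Nonnegative Sequences}\label{s:approx}

A \emph{sequence} is a function on $\N=\{0,1,\dots\}$, real-valued unless we say otherwise. The \emph{shift} is given by $(\sigma f)(t)=f(t+1)$. A sequence $f$ is \emph{recurrent} if $q(\sigma)f=0$ for some nonzero polynomial $q$. Equivalently, from some point on it is a finite sum of terms $ct^kz^t$, with $c$ and $z$ complex. We call $f$ \emph{tame} if it is nonnegative and recurrent, and is either eventually 0 or $\Theta(t^k\mu^t)$ for some $k\in\N$ and $\mu>0$. The last condition is what will allow us to verify nonnegativity. Nonnegative combinations of tame sequences are tame. A vector of sequences is recurrent or tame if all its components are.

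For a vector $s=(s_1,\dots,s_m)$ of sequences and $\Lambda>0$, let
\[
\rate(s)=\max_j\limsup_{t\to\infty}|s_j(t)|^{1/t},\qquad
\|s\|_\Lambda=\max_j\sup_t|s_j(t)|\Lambda^{-t}.
\]
A \emph{relation} of $s$ is a tuple $(q_1,\dots,q_m)$ of real polynomials with $\sum_jq_j(\sigma)s_j=0$. Let $\cB(s)$ consist of the vectors of sequences that satisfy every relation of $s$. This is a vector space closed under $\sigma$, and $\cB(g)\subseteq\cB(s)$ whenever $g\in\cB(s)$.

\begin{theorem}\label{t:approx}
Let $s$ be a finite vector of nonnegative sequences with $\rate(s)<\Lambda<\infty$. For every $\eps>0$ there is a tame $g\in\cB(s)$ with $\|g-s\|_\Lambda\le\eps$.
\end{theorem}

Without nonnegativity, a recurrent approximation is easy to find: truncate the components that are free and solve for the rest. Truncation creates errors of both signs, however, and these must be covered by adding a small nonnegative solution. The difficulty is that the components of $s$ may have different exponential rates, different polynomial orders within a rate, and arbitrarily high spikes. An error that is negligible in one component can then overwhelm another.

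We use the theorem in a geometric form. Let $P\subseteq\R^n\times\R^n$ be a \emph{polytope}, that is, a bounded set given by finitely many non-strict linear inequalities. Let $\T$ be $\N$ or $\Z$. A \emph{$\T$-path} is a function $x:\T\to\R^n$ with $(x(t),x(t+1))\in P$ for all $t$. Let $K^\T(P)$ be the set of values $x(0)$ of $\T$-paths. For $h\ge1$, define $K^\T_h(P)$ in the same way from finite paths indexed by $\T\cap[-h,h]$. The sets $K^\T_h(P)$ are polytopes, and by compactness they decrease to $K^\T(P)$. Averaging along a path shows that $K^\T(P)$ is nonempty iff $(x,x)\in P$ for some $x$.

Along a path, each defining inequality of $P$ has a nonnegative sequence of slacks. An $\N$-path is \emph{tame} if it is recurrent and all its slack sequences are tame. A $\Z$-path is tame if both of its halves are, where the backward half is read as a path of the reversed polytope.

\begin{theorem}\label{t:paths}
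For every polytope $P$, every point in the relative interior of $K^\T(P)$ is the value at 0 of a tame $\T$-path.
\end{theorem}

\begin{proof}
First let $\T=\N$. After a translation, all coordinates are nonnegative on $P$. Given a path $x$, let $s$ list the constant sequence 1, the coordinates of $x$, and the slacks. The relations of $s$ say, among other things, that the first component is constant and that each slack is the appropriate combination of that component, $x$, and $\sigma x$. Apply Theorem~\ref{t:approx} with $\Lambda=2$, and divide the result by its first component. This gives a tame path starting as near $x(0)$ as we like. Thus the starting points of tame paths form a dense convex subset of $K^\N(P)$, and such a subset contains the relative interior.

For $\T=\Z$, let $V$ be the affine hull of $K^\Z(P)$, and add inequalities to $P$ to obtain $P'=P\cap(V\times V)$. Since $K^\Z(P)\subseteq K^\N(P')\subseteq V$, a relative interior point of $K^\Z(P)$ is one of $K^\N(P')$. It therefore starts a tame forward path. By symmetry it also starts a tame backward path, and we join the two.
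\end{proof}

\section{The Logic}\label{s:logic}

We use the language of HP, with a primitive proposition $p_t$ for each letter $p$ and each time $t\in\N$. If $\varphi$ is a propositional formula, $\nx\varphi$ is the result of increasing all its time indices by one. A likelihood formula is a Boolean combination of linear inequalities between terms $l(\varphi)$. All coefficients are rational.

A \emph{structure} consists of a set $\Omega$, an algebra $\Sigma$ of subsets of $\Omega$, a nonempty set $\cP$ of finitely additive probability measures on $\Sigma$, a measurable map $T:\Omega\to\Omega$, and events $\ev{p_t}\in\Sigma$ with $\ev{p_{t+1}}=T^{-1}\ev{p_t}$. The term $l(\varphi)$ denotes $\cP^*(\ev\varphi)$, where $\cP^*(A)=\sup_{\nu\in\cP}\nu(A)$. We consider two classes of structures:
\begin{itemize}
\item $\cM^\Z$, the \emph{stationary} structures, where $\cP^*(T^{-1}A)=\cP^*(A)$ for all $A\in\Sigma$;
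\item $\cM^\N$, the \emph{substationary} structures, where $\cP^*(T^{-1}A)\le\cP^*(A)$ for all $A\in\Sigma$.
\end{itemize}
The second class suits a process with a first day, for which any bound that holds now continues to hold later. It is the form for events of the weak invariance of de Cooman and Miranda (2007). All the models that we construct are countably additive, so nothing depends on the choice of finite additivity.

An \emph{assessment} $\Gamma$ is a finite conjunction of formulas $l(\varphi_i)\le\alpha_i$. A lower bound on the probability of $\varphi$ is an upper bound on that of $\neg\varphi$, so assessments can prescribe intervals and precise values. If $\Gamma$ has a model in $\cM^\T$, its \emph{natural extension} $E^\T_\Gamma(\psi)$ is the supremum of $l(\psi)$ over all such models.

Fix $\Gamma$ and $\psi$. Let $S$ be the set of truth assignments to their letters, and let $d\ge1$ bound their time indices. Then $\psi$ and the $\varphi_i$ describe subsets of $S^{d+1}$. Let $P_\Gamma$ be the polytope of pairs $(x,x')$ of distributions on $S^{d+1}$ such that both give each $\varphi_i$ probability at most $\alpha_i$, and the last $d$ coordinates have the same law under $x$ as the first $d$ have under $x'$. We write $x[\psi]$ for the probability of $\psi$ under $x$.

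\begin{proposition}\label{p:paths}
$\Gamma$ has a model in $\cM^\T$ iff $K^\T(P_\Gamma)\ne\emptyset$. In that case
\[
E^\T_\Gamma(\psi)=\max\{x[\psi]:x\in K^\T(P_\Gamma)\},
\]
and some model attains this value.
\end{proposition}

\begin{proof}
In a model of $\Gamma$ we have $l(\nx^t\varphi_i)\le\alpha_i$ for all $t$. Hence, for each $\nu\in\cP$, the laws under $\nu$ of the windows $[t,t+d]$ form an $\N$-path. This bounds $l(\psi)$ by the maximum when $\T=\N$. In a stationary model, for each $h$ some $\nu$ gives $\nx^h\psi$ probability greater than $l(\psi)-1/h$. Shifting its path by $h$ and passing to a limit gives a $\Z$-path with $x(0)[\psi]\ge l(\psi)$.

Conversely, let $x$ be a $\T$-path. On a finite interval of times beginning at $a$, draw the first window from $x(a)$. Then append one symbol at a time, drawing the last symbol of window $t$ from its conditional law under $x(t)$ given the preceding $d$ symbols. These laws are consistent, so they define a Markov chain $\nu$ of order $d$ on $S^\T$ whose window at time $t$ has law $x(t)$. The shifts of $\nu$ by the elements of $\T$ form a model of $\Gamma$ in $\cM^\T$ with $l(\psi)\ge x(0)[\psi]$.
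\end{proof}

Upper bounds on the natural extension come from proofs. HP show that their system \ax\ proves exactly the formulas that are valid for all upper probabilities, with no constraint relating different times. Add the axiom $l(\nx\varphi)=l(\varphi)$ when $\T=\Z$, and the axiom $l(\nx\varphi)\le l(\varphi)$ when $\T=\N$.

\begin{proposition}\label{p:proofs}
If $\Gamma$ has a model in $\cM^\T$, then $E^\T_\Gamma(\psi)<\beta$ iff $\Gamma\Rightarrow l(\psi)<\beta$ is provable in the extended system.
\end{proposition}

\begin{proof}
The system is sound and the supremum is attained, which gives one direction. For the other, choose $h$ such that $x[\psi]<\beta$ on $K^\T_h(P_\Gamma)$. Suppose $\T=\Z$. From $\Gamma$ and the new axiom we derive $l(\nx^t\varphi_i)\le\alpha_i$ for $t\le2h$. These bounds imply $l(\nx^h\psi)<\beta$ for every upper probability, so \ax\ proves the implication. The new axiom then gives $l(\psi)<\beta$. For $\T=\N$ the same bounds imply $l(\psi)<\beta$ directly.
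\end{proof}

Lower bounds must come from models, and this is where Theorem~\ref{t:approx} is needed.

\begin{theorem}\label{t:models}
Suppose that the assessment $\Gamma$ has a model in $\cM^\T$ and that $\beta<E^\T_\Gamma(\psi)$. Then $\Gamma\wedge l(\psi)>\beta$ has a model in $\cM^\T$ that consists of the shifts of one time-dependent Markov chain of order $d$ whose window laws form a tame path.
\end{theorem}

\begin{proof}
Some relative interior point $x$ of $K^\T(P_\Gamma)$ has $x[\psi]>\beta$. Apply Theorem~\ref{t:paths} and the construction in Proposition~\ref{p:paths}.
\end{proof}

\section{Computing the Natural Extension}\label{s:compute}

To use Theorem~\ref{t:models}, we must be able to search for tame paths. Their coefficients are real numbers, so we search through formulas of the first-order theory of the reals, which is decidable (Tarski, 1951). The use of Kronecker's theorem below is standard for linear recurrences; see, for example, Ouaknine and Worrell (2014).

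\begin{lemma}\label{l:cert}
Given a rational polytope $P$ and $h\ge1$, we can compute a first-order formula defining a set $Q_h\subseteq K^\T(P)$, in such a way that the value at 0 of any tame $\T$-path lies in $Q_h$ for all large $h$.
\end{lemma}

\begin{proof}
It suffices to treat $\T=\N$; for $\Z$ we intersect the sets for the two directions. The formula has $x(0)$ free. It asserts the existence of $x(1),\dots,x(h)$, nonzero complex numbers $z_0=1,z_1,\dots,z_h$, and complex vectors $c_{ik}$ for $i,k\le h$, subject to the conditions below. Continue the sequence by $x(t)=\re\sum c_{ik}t^kz_i^t$ for $t>h$. For $t>h$ each slack is then $\re\sum b_{ik}t^kz_i^t$, where the $b_{ik}$ are polynomials in the unknowns. For each slack, we require either that all $b_{ik}$ vanish, or that for some $\mu>0$ and $e\le h$:
\begin{itemize}
\item[(a)] all $|b_{ik}|\le h$, and $b_{ik}\ne0$ only if $|z_i|\le(1-1/h)\mu$, or $|z_i|=\mu$ and $k\le e$;
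\item[(b)] $\re\sum_{|z_i|=\mu}b_{ie}w_i\ge1/h$ for every tuple $w$ of numbers of modulus 1 that satisfies all those equations $\prod w_i^{a_i}=1$, with integers $|a_i|\le h$, that the tuple $(z_i/|z_i|)_i$ satisfies.
\end{itemize}
Condition (b) applies to $w_i=(z_i/|z_i|)^t$. So the slack divided by $t^e\mu^t$ is at least
\[
1/h-h(h+1)^2\bigl(1/t+t^h(1-1/h)^t\bigr),
\]
which is positive beyond a time $t_h>h$ computable from $h$. We finally require all slacks to be nonnegative for $t\le t_h$. These conditions are first-order, and they make $x$ a path.

Now take a tame path, written with distinct $z_i$ and padded with zero terms. A slack that is eventually 0 has all $b_{ik}=0$. Consider a slack that is $\Theta(t^e\mu^t)$. A nonzero trigonometric polynomial is bounded and does not tend to 0. Hence the dominant terms of the slack have modulus $\mu$ and degree $e$, and $\sum_{|z_i|=\mu}b_{ie}(z_i/\mu)^t$ has positive lower limit. By Kronecker's theorem, the limit points of $((z_i/|z_i|)^t)_i$ are exactly the tuples of modulus 1 that satisfy all multiplicative relations of $(z_i/|z_i|)_i$. These relations are finitely generated, so (a) and (b) hold for all large $h$.
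\end{proof}

\begin{theorem}\label{t:kernel}
Let $\T$ be $\N$ or $\Z$.
\begin{itemize}
\item[(a)] There is an algorithm that, given a rational polytope $P$ and a rational $\eps>0$, decides whether $K^\T(P)$ is empty and, if it is not, finds $h$ such that $K^\T_h(P)$ is within Hausdorff distance $\eps$ of $K^\T(P)$.
\item[(b)] There is a procedure that, given a rational polytope $P$ and a rational point $x$, correctly decides whether $x\in K^\T(P)$ whenever it halts, and halts whenever $x$ is not on the relative boundary of $K^\T(P)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $K$ and $K_h$ for the two sets. Emptiness is decided by looking for $(x,x)\in P$. If $K\ne\emptyset$, search for $h$ such that every point of $K_h$ is within $\eps$ of some point of $Q_h$. This condition is decidable, and it suffices since $Q_h\subseteq K\subseteq K_h$. To see that the search ends, choose a finite $\eps/2$-net of $K$ in its relative interior. By Theorem~\ref{t:paths} and Lemma~\ref{l:cert}, $Q_h$ contains the net for all large $h$. By compactness, $K_h$ is within $\eps/2$ of $K$ for all large $h$.

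For (b), search for $h$ with $x\in Q_h$ or $x\notin K_h$.
\end{proof}

\begin{theorem}\label{t:main}
Let $\T$ be $\N$ or $\Z$. There is an algorithm that, given an assessment $\Gamma$, a propositional formula $\psi$, and a rational $\eps>0$, decides whether $\Gamma$ has a model in $\cM^\T$ and, if so, outputs a rational interval of length at most $\eps$ containing $E^\T_\Gamma(\psi)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:kernel}(a) to $P_\Gamma$, measuring distance in the $\ell_1$ norm. Let $\beta$ be the maximum of $x[\psi]$ on $K^\T_h(P_\Gamma)$. By Proposition~\ref{p:paths}, the natural extension lies in $[\beta-\eps,\beta]$.
\end{proof}

Theorem~\ref{t:kernel} also covers the other problems mentioned in the introduction. For a rational linear system $x'=Ax+Bu$, with $(x,u)$ confined to a rational polytope, let $P$ be the set of the resulting pairs $(x,x')$. Then $K^\N(P)$ is the maximal controlled invariant set. For a finite Markov decision process with rational transition probabilities and a rational polytope $H$ of distributions, let $P$ be the set of pairs in $H\times H$ related by one step of a randomized strategy. This is a linear image of a polytope of state--action distributions, and $K^\N(P)$ is the set of distributions that can be kept in $H$ forever.

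The error $\eps$ cannot be removed.

\begin{theorem}\label{t:undec}
Let $\T$ be $\N$ or $\Z$. Given an assessment $\Gamma$ that has a model, a formula $\psi$, and a rational $\beta$, it is undecidable whether $E^\T_\Gamma(\psi)\ge\beta$, even if only the times 0 and 1 are mentioned. Hence satisfiability of likelihood formulas in $\cM^\T$ is undecidable.
\end{theorem}

It follows that Theorem~\ref{t:paths} fails on the relative boundary. If the maximum in Proposition~\ref{p:paths} were always attained by a tame path, searching through the sets $Q_h$ and $K^\T_h(P_\Gamma)$ would decide the problem in Theorem~\ref{t:undec}.

\section{Conclusion}

HP found that upper probability is no harder to reason about than probability. Stationarity separates the two: a bound that is the value of one linear program for probability can no longer be compared exactly with a rational. We have shown that inference from a finite assessment is nevertheless possible to any precision. Proofs in the HP system approach the natural extension from above, and finitely described Markov chains approach it from below.

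We have no bound on the running time of the algorithm, and finding the complexity of the approximation problem is the most pressing open question. Our positive result concerns assessments, and we make no such claim for arbitrary likelihood formulas as premises. It also depends on time being one-dimensional. For processes indexed by the plane, even the existence of a stationary probability measure that avoids given local patterns is undecidable (see Pivato, 2001).

\appendix

\section{Proof of the Approximation Theorem}\label{a:approx}

We regard spaces of sequences as modules over $\R[\sigma]$. Any homomorphism into sequences, defined on a module containing the $s_j$, maps $s$ into $\cB(s)$. We use the following theorems of the alternative, which hold over any ordered field. \emph{Gordan:} given finitely many vectors, either a nontrivial nonnegative combination of them is 0, or some linear functional is positive on all of them. \emph{Stiemke:} either a subspace contains a strictly positive vector, or its orthogonal complement contains a nonzero nonnegative vector.

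The equation $(\sigma-\zeta)f=h$ is solved by each of
\begin{equation}\label{e:solve}
f(t)=\sum_{\tau<t}\zeta^{t-1-\tau}h(\tau),\qquad
f(t)=-\sum_{\tau\ge t}\zeta^{t-1-\tau}h(\tau),
\end{equation}
the second provided that it converges. Hence $q(\sigma)$ has a right inverse that is bounded for $\|\cdot\|_\Lambda$ whenever $q$ has no root of modulus $\Lambda$.

Let $\cD$ be the module of sequences of rate less than 1. Let $\cU$ be the module of finite sums of terms $ct^k\zeta^t$ with $|\zeta|=1$, and let $\cE=\cU\oplus\cD$. We use the same letters for the real and complex versions. Every nonzero polynomial in $\sigma$ maps each of these modules onto itself.

\subsection{Reduction to polynomial growth}

The first lemma lets us ignore components whose sign no longer matters.

\begin{lemma}\label{l:lift}
Let $y$ be a vector of sequences with $\rate(y)<\Lambda$, and let $y'$ be a nonnegative subvector for which Theorem~\ref{t:approx} holds. Then $y$ is a $\|\cdot\|_\Lambda$-limit of recurrent vectors in $\cB(y)$ whose corresponding subvectors are tame.
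\end{lemma}

\begin{proof}
Adjoin the other components one at a time. For a new component $y_i$, the polynomials $q$ such that $q(\sigma)y_i$ lies in the module generated by the earlier components form an ideal. Decreasing $\Lambda$ slightly, we may assume that no nonzero generator of one of these ideals has a root of modulus $\Lambda$.

Suppose that the earlier components $y_j$ have been approximated by $g_j$. If the ideal is zero, no relation among the components so far involves $y_i$, and we take $g_i$ to be a long truncation of $y_i$. Otherwise let $q$ generate it, with $q(\sigma)y_i=\sum_jq_j(\sigma)y_j$. This relation and the earlier ones generate all relations so far. Using the bounded right inverse, let
\[
g_i=y_i+q(\sigma)^{-1}\sum_jq_j(\sigma)(g_j-y_j).
\]
Then $q(\sigma)g_i=\sum_jq_j(\sigma)g_j$, so $g_i$ is recurrent, and $g_i\to y_i$ as the $g_j\to y_j$.
\end{proof}

The main step is the next proposition, which is proved in the remaining subsections.

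\begin{proposition}\label{p:gap}
Let $s\ge0$ have at most polynomial growth, and let $I$ be the set of indices of its nonsummable components.
\begin{itemize}
\item[(a)] For each $\Lambda>1$, $s$ is a $\|\cdot\|_\Lambda$-limit of nonnegative $g\in\cB(s)\cap\cE^m$ such that $g_j\in\cD$ for $j\notin I$, while for $i\in I$ and suitable $k_i\in\N$, the sequence $g_i(t)/(1+t)^{k_i}$ lies between two positive constants.
\item[(b)] If $I=\emptyset$ and $\rate(s)=1$, then for all $\mu<1$ near 1 there is a nonzero $v\ge0$ in $\R^m$ with $v\mu^t\in\cB(s)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:approx}]
We use induction on $m$, the case $m=0$ being trivial. Call a nonnegative vector $g$ \emph{split} if $g=a+y$ with $a,y\in\cB(s)$ and $a$ recurrent, and there are a nonempty set $I$ and a number $\mu$ with $\rate(y)<\mu<\Lambda$ such that
\begin{itemize}
\item $a_j=0$ for $j\notin I$;
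\item for $i\in I$ and some $k_i\in\N$, $g_i(t)/((1+t)^{k_i}\mu^t)$ lies between two positive constants.
\end{itemize}
The components of $y$ outside $I$ are then nonnegative. By the induction hypothesis and Lemma~\ref{l:lift}, there is a recurrent $\tilde y\in\cB(s)$, tame outside $I$, with $\|\tilde y-y\|_\mu$ as small as we like. Once this is small enough, $a+\tilde y$ is tame. It therefore suffices to approximate $s$ by split vectors.

Let $\lambda=\rate(s)$, and order the field $\R(z)$ by the sign just to the right of $\lambda$. Apply Stiemke's theorem to the span of the relations of $s$. Suppose that a nonzero nonnegative $v\in\R(z)^m$ is orthogonal to them. For $\mu$ slightly above $\lambda$ we have $v(\mu)\mu^t\in\cB(s)$, and $s+\eps v(\mu)\mu^t$ is split for every $\eps>0$.

Otherwise $s$ has a relation with every $q_j$ positive just to the right of $\lambda$. The relation implies that $\sum_jq_j(z)\sum_ts_j(t)z^{-t}$ is a polynomial for $z>\lambda$. As all the terms are nonnegative near $\lambda$, there is $b$ such that
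\[
\sum_ts_j(t)z^{-t}=O((z-\lambda)^{-b})\quad\text{as }z\downarrow\lambda,\text{ for all }j.
\]
If $\lambda=0$, this gives $s(t)=0$ for $t>b$, and $s$ is already tame. If $\lambda>0$, taking $z=\lambda(1+1/t)$ gives $s_j(t)=O(t^b\lambda^t)$. Replacing $s(t)$ by $s(t)\lambda^{-t}$ and $\Lambda$ by $\Lambda/\lambda$, we may assume that $\lambda=1$.

Take $g$ from Proposition~\ref{p:gap}(a). Its parts in $\cU^m$ and $\cD^m$ each lie in $\cB(s)$, because the sum $\cU\oplus\cD$ is direct. If $I\ne\emptyset$, then $g$ is split with $\mu=1$. If $I=\emptyset$, then $\rate(g)<1$. Choosing $\mu>\rate(g)$ in part (b) makes $g+\eps v\mu^t$ split.
\end{proof}

\subsection{Solutions that cover errors}

From now on, $s$ and $I$ are as in Proposition~\ref{p:gap}. Let $J$ be the set of $j\notin I$ with $s_j\notin\cD$. For a sequence $f$ of polynomial growth, let $\hat f(r)=\sum_tf(t)r^t$, regarded as a germ as $r\uparrow1$. For $i\in I$, let $k_i\ge0$ be the least integer such that $\sum_{t<N}s_i(t)=O(N^{k_i+1})$. Since $s_i$ is nonnegative and not summable,
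\begin{equation}\label{e:abel}
h_i=(1-r)^{k_i+1}\hat s_i\ \text{ is bounded, but is not }O(1-r).
\end{equation}

Germs form a vector space over the field of rational functions of $r$. Let $\cO$ be the ring of rational functions with no pole at 1. We use two constructions, over both the real and the complex numbers.

\emph{Lifting.} A finitely generated $\cO$-submodule $X$ of a vector space over the rational functions is free. So any scalar-valued linear functional $\psi$ on $X/(1-r)X$ lifts to a functional $\Psi$ on the whole space, linear over the rational functions, with $\Psi(X)\subseteq\cO$ and $\Psi(h)(1)=\psi(h)$ for $h\in X$.

\emph{Principal parts.} Suppose that $X$ consists of germs and contains 1. Let $\Psi^\sharp f$ be the polynomial sequence whose generating function is the principal part of $\Psi(\hat f)$ at 1. Since $\widehat{\sigma f}=(\hat f-f(0))/r$ and $\Psi(1)\in\cO$, the map $\Psi^\sharp$ commutes with $\sigma$. If $\hat f\in X$, then $\Psi^\sharp f=0$. If $h=(1-r)^{k+1}\hat f\in X$ with $k\ge0$, then $\Psi^\sharp f$ is $\psi(h)t^k/k!$ plus terms of lower degree.

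\begin{lemma}\label{l:poly}
There is a vector $p\in\cB(s)$ of polynomials such that $p_j=0$ for $j\notin I$, while for $i\in I$, $p_i$ has degree $k_i$ and $p_i(t)\ge(1+t)^{k_i}$ for all $t$.
\end{lemma}

\begin{proof}
Let $X$ be generated by 1, the $h_i$ for $i\in I$, and the $\hat s_j$ for $j\notin I$. All its elements are bounded. By \eqref{e:abel}, no nontrivial nonnegative combination of the $h_i$ lies in $(1-r)X$. Gordan's theorem gives $\psi$ with every $\psi(h_i)>0$. Then $\Psi^\sharp s$ has the required degrees and positive leading coefficients. Shift it far enough and multiply by a large constant.
\end{proof}

\begin{lemma}\label{l:eigen}
There are integers $k_j<0$, for $j\in J$, with $\sum_t(1+t)^{-k_j-1}s_j(t)<\infty$, and vectors $e^\mu\in\cB(s)\cap\cE^m$, for all $\mu<1$ near 1, such that
\begin{itemize}
\item $|e^\mu_i(t)|\le C(1+t)^{k_i}$ for $i\in I$, with $C$ independent of $\mu$;
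\item $e^\mu_j(t)=v_j(\mu)\mu^t$ for $j\in J$, where $v_j(\mu)(1-\mu)^{k_j}$ has a finite positive limit as $\mu\uparrow1$;
\item $e^\mu_j=0$ for $j\notin I\cup J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_\infty$ consist of those $j\in J$ for which all moments of $s_j$ are finite, and let $J_0=J\setminus J_\infty$. We construct a functional for each part.

For $j\in J_0$, let $n_j\ge1$ be the largest integer with $\sum_t(1+t)^{n_j-1}s_j(t)<\infty$. A summable sequence $f$ satisfies $\hat f=\hat f(1)+(r-1)\hat f_1$, where $f_1(t)=\sum_{\tau>t}f(\tau)$. Applying this $n_j$ times shows that $\hat s_j$ is a polynomial plus $(r-1)^{n_j}H_j$, where the coefficients of $H_j$ are nonnegative, tend to 0, and are not summable. Thus $H_j\to\infty$ and $h_j=(1-r)H_j\to0$.

Let $\mathcal A$ be the space of germs that have an asymptotic Laurent expansion to all orders at 1. It contains 1 and every $\hat s_j$ with $j\notin I\cup J_0$. Work modulo $\mathcal A$, and let $X$ be generated by the $h_i$ for $i\in I\cup J_0$. Suppose that a nontrivial nonnegative combination $\sum_{j\in J_0}c_jh_j$ lies in $(1-r)X$. Then $H=\sum c_jH_j$ is a bounded germ plus an element of $\mathcal A$. Since $(1-r)H\to0$, that element has no polar terms. So $H$ is bounded, a contradiction. Gordan's theorem and lifting now give a functional $\Psi_0$ that vanishes on $\mathcal A$, with $\Psi_0(h_i)\in\cO$ for $i\in I\cup J_0$ and $\Psi_0(h_j)(1)>0$ for $j\in J_0$.

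For $J_\infty$ we adapt the proof of Pringsheim's theorem on power series with nonnegative coefficients. Order $\R(r)$ by the sign just to the right of 1. We claim that no nontrivial nonnegative combination $\sum_{j\in J_\infty}q_j\hat s_j$ extends meromorphically to a neighborhood of 1. Suppose that one does. Clear denominators and discard zero terms. With $w=r-1$, each $q_j$ is then a polynomial whose lowest term is a positive multiple of some $w^{o_j}$. The Taylor coefficients of $\hat s_j$ at 1 are $m_{j,n}=\sum_t\binom tns_j(t)\ge0$. Put $y_n=\sum_jm_{j,n-o_j}$. Comparing coefficients of $w^n$ gives
\[
y_n\le C^{n+1}+C(y_{n-1}+\dots+y_{n-D})
\]
for some constants $C$ and $D$. So $y_n$ grows at most exponentially. For the remaining $j$ and small $w>0$, it follows that $\sum_ts_j(t)(1+w)^t=\sum_nm_{j,n}w^n$ is finite, contrary to $s_j\notin\cD$. This proves the claim. By Gordan's theorem, some functional $\Psi_1$ vanishes on meromorphic germs and is positive on every $\hat s_j$ with $j\in J_\infty$.

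Let $\Psi=(1-r)\Psi_0+(r-1)^b\Psi_1$ for a large integer $b$, and let $v_j(\mu)=\Psi(\hat s_j)(1/\mu)$. For each relation of $s$, the germ $\sum_jq_j(1/r)\hat s_j$ is rational. Since $\Psi(1)=0$, we get $\sum_jq_j(\mu)v_j(\mu)=0$, so $v(\mu)\mu^t\in\cB(s)$. For $i\in I$, $v_i$ has a pole of order at most $k_i$ at 1. For $j\in J$, $v_j$ is positive just to the left of 1 and vanishes at 1 to some order $-k_j\ge1$. This order is $n_j$ when $j\in J_0$, so the moment condition holds throughout $J$. The other $v_j$ are 0.

For each $t$, subtract from $v(\mu)\mu^t$ its principal part at $\mu=1$, and call the result $e^\mu(t)$. Each Laurent coefficient is a polynomial sequence in $\cB(s)$, so $e^\mu\in\cB(s)\cap\cE^m$. Only the components in $I$ have changed. For these, Taylor's theorem bounds $|e_i^\mu(t)|$ by the maximum on $[\mu,1]$ of the absolute value of the $k_i$th derivative of $(z-1)^{k_i}v_i(z)z^t$. This is at most $C(1+t)^{k_i}$.
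\end{proof}

Lemma~\ref{l:eigen} proves Proposition~\ref{p:gap}(b), since $J\ne\emptyset$ under its hypotheses.

\subsection{The part that persists}

We next separate $s$ into a part in $\cE^m$, which we keep, and a part that we will cut off. To record the size of a sequence, define modules called \emph{levels}:
\begin{align*}
L_k&=\{f:\textstyle\sum_{t<N}|f(t)|=O(N^{k+1})\}&&(k\ge0),\\
L^o_k&=\{f:\textstyle\sum_{t<N}|f(t)|=o(N^{k+1})\}&&(k\ge0),\\
L^o_k&=\{f:\textstyle\sum_t(1+t)^{-k-1}|f(t)|<\infty\}&&(k<0).
\end{align*}
They form a chain $\dots\subseteq L^o_{-1}\subseteq L^o_0\subseteq L_0\subseteq L^o_1\subseteq L_1\subseteq\cdots$, and all contain $\cD$. For a level $L$, let $L^+$ be the level of the same kind with index greater by one. Using the first formula of \eqref{e:solve} for $k\ge0$ and the second for $k<0$, we find that
\begin{equation}\label{e:integrate}
\text{if }|\zeta|=1\text{ and }(\sigma-\zeta)f\in L+\cE,\text{ then }f\in L^++\cE.
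\end{equation}

Assign to $s_j$ the level $L_{k_j}$ if $j\in I$, the level $L^o_{k_j}$ if $j\in J$, and $L^o_{-1}$ otherwise. Let $\overline M$ be the module generated by the $s_j$ modulo $\cE$. It is torsion-free. Indeed, if $q\ne0$ and $q(\sigma)f\in\cE$, then $f$ differs from an element of $\cE$ by a recurrent sequence, and recurrent sequences of polynomial growth lie in $\cE$. Hence $\overline M$ is free, say of rank $n$.

For each level $L$ between the lowest and the highest assigned, let $\overline M_L$ be the submodule of classes that have a representative in $L$. Choose finitely many generators of $\overline M_L$, choose representatives for them in $L$, and assign these the level $L$. Together with $s_1,\dots,s_m$, this gives a finite list $f_1,\dots,f_{m'}$ that begins with $s$. Let $M$ be the module that the list generates. Then $M/(M\cap\cE)=\overline M$.

\begin{lemma}\label{l:retract}
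For every $\eps>0$ there is a homomorphism $\rho:M\to\cE$ such that $\rho$ is the identity on $M\cap\cE$, each $\rho f_j$ lies in the level assigned to $f_j$, and $(\rho s_i)(t)\ge-\eps(1+t)^{k_i}$ for $i\in I$ and all large $t$.
\end{lemma}

\begin{proof}
The module $\cD$ is divisible, and hence injective. So the projection of $M\cap\cE$ to $\cD$ extends to a homomorphism $\rho_\cD:M\to\cD$.

Fix an ultrafilter converging to 1 from the left, and write $\lim$ for limits along it. Fix $\zeta$ with $|\zeta|=1$, and write $f^\zeta(t)=\zeta^{-t}f(t)$. Let $X$ be generated by the following bounded germs:
\begin{itemize}
\item the constant 1;
\item $(1-r)^{\max(k+1,0)}\widehat{f_j^\zeta}$ for each $j$, where $k$ is the index of the level of $f_j$;
\item $\widehat{a^\zeta}$ minus its principal part at 1, for $a$ in a finite generating set of $M\cap\cE$.
\end{itemize}
Lift the functional $\lim$ to $\Psi$, and divide by $\Psi(1)$, so that $\Psi(1)=1$. Then $\rho_\zeta f=\zeta^t\,\Psi^\sharp(f^\zeta)$ is a homomorphism. On $M\cap\cE$ it selects the terms with base $\zeta$, since it does so on the generators. It maps each $f_j$ into its level. For a level $L^o_k$ with $k\ge0$, this is because the corresponding generator of $X$ tends to 0. For $i\in I$, the coefficient of $t^{k_i}\zeta^t/k_i!$ in $\rho_\zeta s_i$ is
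\[
\gamma_i(\zeta)=\lim\,(1-r)^{k_i+1}\sum_\tau s_i(\tau)\zeta^{-\tau}r^\tau,
\qquad\text{so that }|\gamma_i(\zeta)|\le\gamma_i(1).
\]

Only a finite set $F$ of bases $\zeta$ occurs in the $\cU$-parts of elements of $M\cap\cE$. We combine the $\rho_\zeta$ using a Bochner--Fej\'er kernel. The group generated by $F$ is abelian, so it has a finite subset $Y$ for which $\kappa_\zeta=|Y\cap\zeta Y|/|Y|$ is as near 1 as we like for all $\zeta\in F$. The function
\[
\kappa(t)=\sum_\zeta\kappa_\zeta\zeta^t=\frac1{|Y|}\Bigl|\sum_{\xi\in Y}\xi^t\Bigr|^2
\]
is nonnegative on $\Z$. Therefore
\[
\sum_\zeta\kappa_\zeta\gamma_i(\zeta)\zeta^t
=\lim\,(1-r)^{k_i+1}\sum_\tau s_i(\tau)\kappa(t-\tau)r^\tau\ge0.
\]
Let $\kappa'_\zeta$ be 1 on $F$ and $\kappa_\zeta$ elsewhere. For suitable $Y$, replacing $\kappa$ by $\kappa'$ changes the left side by at most $\eps/2$. Then $\rho=\rho_\cD+\re\sum_\zeta\kappa'_\zeta\rho_\zeta$ has all the required properties.
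\end{proof}

\subsection{Cutting off the rest}

Fix $\rho$. The map $f\mapsto f-\rho f$ factors through $\overline M$. Choose a basis of $\overline M$, and let $u=(u_1,\dots,u_n)$ be its image. Let $G$ be the $m'\times n$ polynomial matrix whose $j$th row expresses the class of $f_j$ in that basis. Writing $Gu$ for $G(\sigma)u$, we have
\[
(Gu)_j=f_j-\rho f_j,
\]
and this sequence lies in the level of $f_j$. Since the rows generate $\overline M$, $G$ has a polynomial left inverse.

For $0<\delta\le1$ and an integer $N\ge1/\delta$, give $L_k$ the weight $N^k$ and $L^o_k$ the weight $\delta N^k$. Weights are nondecreasing along the chain, and passing from $L$ to $L^+$ multiplies the weight by $N$. Let $W_j$ be the weight of the level of $f_j$. The next lemma cuts off $u$ in such a way that the error in each component is proportional to that component's own weight.

\begin{lemma}\label{l:cut}
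There are $C,c>0$ with the following property. For every $\delta\in(0,1]$ and all sufficiently large $N$, there are $u'\in\cD^n$ and $t_0\in[N,2N)$ such that $Gu'=Gu$ at times $t<t_0$, and
\[
|(Gu')_j(t)|\le CW_je^{-ct/N}\quad\text{for all }j\text{ and all }t\ge t_0.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Constants below do not depend on $\delta$ or $N$. We first prove two estimates for the minors of $G$. We then continue $u$ by solving a least-squares problem, as in linear-quadratic control, with a smoothing step before and after.

\medskip\noindent\emph{Step 1: an exchange argument.}
For a set $B$ of $n$ rows, let $G_B$ be the corresponding minor, and let $W_B=\prod_{j\in B}W_j$. We consider only those $B$ for which $G_B$ is not the zero polynomial. Fix $\xi$ with $|\xi|=1$, and let $o_B$ be the order to which $G_B$ vanishes at $\xi$. We claim that there is $B_0$ such that
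\begin{equation}\label{e:exchange}
o_{B_0}=0\quad\text{and}\quad W_{B_0}\le N^{o_B}W_B\ \text{ for all }B.
\end{equation}
Choose $B$ to minimize $N^{o_B}W_B$ and, subject to that, $o_B$. Suppose that $o_B>0$. Then the rows $G_j$, $j\in B$, are dependent at $\xi$, so $\sum_{j\in B}c_jG_j=(z-\xi)R$ for a polynomial row $R$ and complex $c_j$ that are not all 0. Among the $j$ with $c_j\ne0$, let $j_0$ have the highest level, $L$. By \eqref{e:integrate}, the class described by $R$ has a representative in $L^+$. By our choice of generators, applied to real and imaginary parts, $R$ is a polynomial combination of rows of level at most $L^+$. Replacing row $j_0$ by $R$ gives a determinant of order $o_B-1$ at $\xi$. So replacing it by one of those rows gives a set $B'$ with $o_{B'}\le o_B-1$ and $W_{B'}\le NW_B$. This contradicts the choice of $B$.

\medskip\noindent\emph{Step 2: the weighted minors vary slowly.}
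Let $V(z)$ be the vector with entries $G_B(z)/W_B$. We claim that if $|\zeta|=1$, $0<\eta\le1/4$, and $|z-\zeta|\le4\eta/N$, then
\begin{equation}\label{e:slow}
V(\zeta)\ne0\quad\text{and}\quad\|V(z)-V(\zeta)\|\le C\eta\|V(\zeta)\|,
\end{equation}
where $C$ depends only on $G$. Consider the finite set consisting of 1 and the roots of modulus 1 of the minors. Let $\xi$ be its element nearest $\zeta$, and let $a=|\zeta-\xi|$. Since $\zeta$ stays away from all other roots, $|G_B(\zeta)|\ge c\,a^{o_B}$. Bounding the derivative of $G_B$ gives
\[
|G_B(z)-G_B(\zeta)|\le C\eta\,(a^{o_B}+N^{-o_B}).
\]
Now $a^{o_B}/W_B\le C\|V(\zeta)\|$, and \eqref{e:exchange} gives $N^{-o_B}/W_B\le1/W_{B_0}\le C\|V(\zeta)\|$. This proves \eqref{e:slow}.

Let $\theta=e^{-\eta/N}$ and $W=\mathrm{diag}(W_j)$. By the Cauchy--Binet formula,
\[
\Delta(z):=\det\bigl(G(1/(\theta z))^{\mathsf T}W^{-2}G(z)\bigr)=\sum_BV_B(z)\,V_B(1/(\theta z)).
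\]
Suppose that $\theta\le|z|\le1/\theta$, and let $\zeta=z/|z|$. Then $z$ and $1/(\theta z)$ are within $4\eta/N$ of $\zeta$ and $\bar\zeta$, respectively. By \eqref{e:slow}, $\Delta(z)=\|V(\zeta)\|^2(1+O(\eta))$. We fix $\eta$, depending only on $G$, so small that $\Delta$ has no zero in this annulus.

\medskip\noindent\emph{Step 3: smoothing.}
Among any vectors $x_1,\dots,x_N\in\R^d$, one can be written as $\frac1N\sum_\tau\alpha_\tau x_\tau$ with all $|\alpha_\tau|\le d$. To see this, give their span the norm whose unit ball is $\{\frac1N\sum\alpha_\tau x_\tau:|\alpha_\tau|\le1\}$. The dual norm of a functional $\chi$ is $\frac1N\sum|\chi(x_\tau)|$. Auerbach's lemma gives at most $d$ functionals $\chi_k$ of dual norm 1 with $\|x\|\le\sum_k|\chi_k(x)|$. So the average of the $\|x_\tau\|$ is at most $d$, as needed.

Let $\ell\ge1$ bound the degrees in $G$, and let $d=n\ell$. Write $\langle f\rangle_A=\frac1N\sum_{A\le t<A+N}|f(t)|$. Given a vector $w$ of $n$ sequences, apply the observation to the windows $(w(t),\dots,w(t+\ell-1))$ for $A\le t<A+N$. We obtain a time $t_*\in[A,A+N)$ whose window is a combination of all these windows. From $t_*$ on, replace $w$ by the same combination of its shifts. The result $w'$ agrees with $w$ before time $t_*+\ell$. Hence $Gw'=Gw$ before time $t_*$, and
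\begin{equation}\label{e:smooth}
|(Gw')_j(t_*+\tau)|\le d\,\langle(Gw)_j\rangle_{A+\tau}\quad\text{for all }\tau\ge0.
\end{equation}
We call this \emph{smoothing at $A$}.

\medskip\noindent\emph{Step 4: the construction.}
If $f\in L_k$, then $\sum_{A\le t<2A}|f(t)|=O(A^{k+1})$. If $f\in L^o_k$, this sum is $o(A^{k+1})$. So there is a constant $b\ge0$ such that, once $N$ is large in terms of $\delta$,
\begin{equation}\label{e:means}
\langle(Gu)_j\rangle_A\le CW_j(A/N)^b\quad\text{for all }A\ge N.
\end{equation}
Smooth $u$ at $2N$, obtaining a vector $u^1$ and a time $t_1\in[2N,3N)$. Among the vectors $w$ that agree with $u$ before time $t_1+\ell$, minimize
\[
\mathcal Q(w)=\sum_{\tau\ge0}\theta^\tau\sum_jW_j^{-2}(Gw)_j(t_1+\tau)^2.
\]
By \eqref{e:smooth} and \eqref{e:means}, $\mathcal Q(u^1)\le CN$. Since $G$ has a left inverse, the tails of $Gw$ with finite cost form a closed affine subspace of a Hilbert space. So a minimizer $u^2$ exists, and $\sum_t\theta^t|u^2(t)|^2<\infty$.

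Varying $w$ at a single time $t\ge t_1+\ell$ shows that the polynomial matrix
\[
z^\ell G(1/(\theta z))^{\mathsf T}W^{-2}G(z),
\]
evaluated at $\sigma$, annihilates $u^2$ from time $t_1$ on. So does its determinant $z^d\Delta(z)$, which has degree at most $2d$. Square summability excludes characteristic roots of modulus greater than $\theta^{-1/2}$, and Step 2 excludes those of modulus between $\theta$ and $1/\theta$. Hence the tail of $u^2$ is annihilated by a product $\prod_{i=1}^{2d}(\sigma-z_i)$ with all $|z_i|\le\theta$. In particular, $u^2\in\cD^n$.

The tail is then also annihilated by $\prod_i(\sigma^N-z_i^N)$. For each $j$ and each $\tau<N$, the sequence $y(k)=(Gu^2)_j(t_1+\tau+kN)$ therefore satisfies a recurrence of order $2d$ whose roots have modulus at most $e^{-\eta}$. Solving it one factor at a time gives
\[
|y(k)|\le Ce^{-\eta k/2}\sum_{i<2d}|y(i)|.
\]
Sum this over $\tau$. By the Cauchy--Schwarz inequality and $\mathcal Q(u^2)\le CN$, the sum of $|(Gu^2)_j|$ over $[t_1,t_1+2dN)$ is at most $CNW_j$. Using \eqref{e:means} for the times before $t_1$, we obtain
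\[
\langle(Gu^2)_j\rangle_A\le CW_je^{-\eta A/(2N)}\quad\text{for all }A\ge N.
\]
Finally, smooth $u^2$ at $N$ to obtain $u'$ and $t_0<t_1$. The lemma follows from \eqref{e:smooth}, with $c=\eta/2$.
\end{proof}

\subsection{Completing the proof}

The error left by Lemma~\ref{l:cut} in a component $i\in I$ is not small compared with $t^{k_i}$. It is concentrated at times of order $N$, however, so we can make it small by averaging over many scales.

\begin{proof}[Proof of Proposition~\ref{p:gap}(a)]
Fix $\eps>0$. Take $\rho$ from Lemma~\ref{l:retract}, and then $C$ and $c$ from Lemma~\ref{l:cut}. For $\delta$ to be chosen and $N$ large, let
\[
g^N_j=\rho s_j+(Gu')_j\qquad(j\le m).
\]
Both terms are images of $s$ under homomorphisms, the second because $\overline M$ is free. So $g^N\in\cB(s)\cap\cE^m$. It equals $s$ before time $t_0\ge N$. For $j\notin I\cup J$ we have $g^N_j=s_j$, since then $s_j\in\cE$.

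For $j\in J$, the sequence $\rho s_j$ is summable and lies in $\cE$, so it lies in $\cD$. Put $\mu_N=e^{-c/N}$. For large $N$ and all $t$, we then have
\begin{align*}
g^N_j(t)&\ge-2C\delta N^{k_j}\mu_N^t&&(j\in J),\\
g^N_i(t)&\ge-\bigl(\eps+C\mu_N^t\,\mathbf 1_{t\ge N}\bigr)(1+t)^{k_i}&&(i\in I).
\end{align*}
By Lemma~\ref{l:eigen}, there is $C_1$, independent of $\delta$ and $N$, such that $g^N+C_1\delta e^{\mu_N}$ is nonnegative on $J$. Choose $\delta$ so small that, for all $\mu<1$ near 1, $C_1\delta|e^\mu_j(t)|$ is at most $\eps(1+t)^{k_j}$ on $I$ and at most $\eps$ on $J$.

Let $N$ range over $N_0,2N_0,\dots,2^{h-1}N_0$. For every $t$,
\[
\sum_N\mu_N^t\,\mathbf 1_{t\ge N}\le C_2:=\sum_{i\ge0}e^{-c2^i}.
\]
Choose $h$ with $CC_2/h\le\eps$, and then take $N_0$ large. With $p$ from Lemma~\ref{l:poly}, let
\[
g=\frac1h\sum_N\bigl(g^N+C_1\delta e^{\mu_N}\bigr)+4\eps p.
\]
Then $g\in\cB(s)\cap\cE^m$. For $j\notin I$, $g_j$ is nonnegative and lies in $\cD$. For $i\in I$ we have $g_i(t)\ge\eps(1+t)^{k_i}$ for all $t$, and $g_i(t)=O((1+t)^{k_i})$.

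It remains to bound $g-s$. Each $g^N-s$ vanishes before time $N_0$ and is bounded by a polynomial in $t$ that does not depend on $N$. So its norm $\|\cdot\|_\Lambda$ tends to 0 as $N_0\to\infty$. The other terms are bounded by $\eps$ times a polynomial that depends only on $s$. As $\eps$ is arbitrary, the proposition follows.
\end{proof}

\section{Proof of the Undecidability Result}\label{a:undec}

The argument combines linear programming duality with an idea of Boldrin and Montrucchio (1986): under heavy enough discounting, a convex optimization problem can have prescribed dynamics as its solution.

\begin{proof}[Proof of Theorem~\ref{t:undec}]
Siegelmann and Sontag (1995) simulate Turing machines by recurrent networks. Their construction yields, for each machine, a rational affine map and a rational initial vector such that, when the map is iterated with each coordinate clipped to $[0,1]$, a designated coordinate stays 0 forever iff the machine does not halt. Clipping $a$ gives $a_+-(a-1)_+$, where $a_+=\max(a,0)$. So, doubling the dimension, we can compute rational $A,b,c,z^0$ such that the orbit
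\[
z(0)=z^0,\qquad z(t+1)=(Az(t)+b)_+
\]
lies in a known box, and $c\cdot z(t)\le0$ for all $t$ iff the machine does not halt.

\medskip\noindent\emph{Forcing the orbit by linear constraints.}
Choose a rational $\gamma\in(0,1)$ with $\gamma\|A^{\mathsf T}\|_\infty\le1/4$. Confine $z(t)$ to the box, a vector $y(t)$ to have entries in $[0,2]$, and a scalar $g(t)$ to a large interval. For $t\ge0$, impose
\begin{gather*}
z(t+1)\ge0,\qquad z(t+1)\ge Az(t)+b,\qquad y(t)\le\mathbf 1+\gamma A^{\mathsf T}y(t+1),\\
g(t)=\mathbf 1\cdot z(t+1)-b\cdot y(t)+\gamma g(t+1),\qquad c\cdot z(t)\le0.
\end{gather*}
Add the initial conditions $z(0)=z^0$ and $g(0)\le y(0)\cdot Az^0$. By telescoping, $g(0)-y(0)\cdot Az^0$ equals
\[
\sum_{t\ge0}\gamma^t\Bigl[z(t+1)\cdot\bigl(\mathbf 1+\gamma A^{\mathsf T}y(t+1)-y(t)\bigr)+y(t)\cdot\bigl(z(t+1)-Az(t)-b\bigr)\Bigr].
\]
All the products here are nonnegative, so they all vanish. If $y_i(t)>0$, then $z_i(t+1)=(Az(t)+b)_i$. If $y_i(t)=0$, then $z_i(t+1)=0$, since its multiplier is at least $1/2$. Thus $z$ is the true orbit, and the machine does not halt.

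Conversely, suppose that the machine does not halt, and let $z$ be the true orbit. Let $D_t$ be the diagonal 0--1 matrix that marks the positive entries of $z(t+1)$. The equations $y(t)=D_t(\mathbf 1+\gamma A^{\mathsf T}y(t+1))$ have a solution with entries in $[0,2]$, by the contraction principle. Define $g$ by the discounted sums, which have a computable bound. All the products above vanish, so all the constraints hold.

\medskip\noindent\emph{Making the constraints independent of time.}
Add variables $a(t),a'(t)\in[0,1]$ with $a(t)\le a'(t)\le a'(t+1)$. Write equations as pairs of inequalities. Impose each initial condition at every time, relaxed by $C(1-a(t))$. Relax the displayed constraints by $C(1-a'(t))$. Take $C$ large enough that the relaxed constraints are vacuous when the corresponding switch is 0. After rescaling all variables to $[0,1]$, we have a system of inequalities on $(x(t),x(t+1))$, with $x_1=a$, that has a constant solution. It has a solution on $\T$ with $x_1(0)=1$ iff the machine does not halt. (For $\T=\Z$, set both switches to 0 at negative times.)

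\medskip\noindent\emph{Translating into an assessment.}
Clear denominators and introduce copies of the variables, constrained to be equal. We may then assume that each inequality has coefficients $\pm1$ and mentions each of the $n$ variables at most once. Take satisfiable formulas $\chi_1,\dots,\chi_n$ about time 0 that are mutually exclusive and exhaustive, and a letter $p$ that does not occur in them. Put
\[
l(\chi_i)\le1/n\quad\text{and}\quad l(\chi_i\wedge\neg\nx\chi_i)\le0
\]
into $\Gamma$. These say that a fair die is rolled once and for all.

Along a path of $P_\Gamma$, let $x_i(t)/n$ be the probability at time $t$ of $\chi_i\wedge p_0$. The conjunctions of $\chi_i$ with $p_0$, $\neg p_0$, $p_1$, and $\neg p_1$ then have probabilities $1/n$ times $x_i(t)$, $1-x_i(t)$, $x_i(t+1)$, and $1-x_i(t+1)$, respectively. Events belonging to different $i$ are disjoint. So each inequality of the system is an upper bound on the probability of one disjunction, and we add that bound to $\Gamma$. Every path now yields a solution. Conversely, every solution comes from a path: roll the die and, given face $i$, make the $p_t$ true independently with probabilities $x_i(t)$.

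By Proposition~\ref{p:paths}, $\Gamma$ has a model, and $E^\T_\Gamma(\chi_1\wedge p_0)\ge1/n$ iff the machine does not halt. Since the supremum is attained, this holds iff $\Gamma\wedge l(\chi_1\wedge p_0)\ge1/n$ is satisfiable in $\cM^\T$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Akshay, S., Bazille, H., Genest, B., \& Vahanwala, M. (2024). On robustness for the Skolem, Positivity and Ultimate Positivity problems. \emph{Logical Methods in Computer Science}, 20(2).

Akshay, S., Chatterjee, K., Meggendorfer, T., \& \v{Z}ikeli\'c, D. (2023). MDPs as distribution transformers: Affine invariant synthesis for safety objectives. In \emph{Proc.\ CAV}. arXiv:2305.16796.

Akshay, S., Genest, B., \& Vyas, N. (2018). Distribution-based objectives for Markov decision processes. In \emph{Proc.\ LICS}. arXiv:1804.09341.

Blanchini, F. (1999). Set invariance in control. \emph{Automatica}, 35, 1747--1767.

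Boldrin, M., \& Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. \emph{Journal of Economic Theory}, 40, 26--39.

de Cooman, G., De Bock, J., \& Lopatatzidis, S. (2014). A study of imprecise Markov chains: Joint lower expectations and point-wise ergodic theorems. arXiv:1411.4173.

de Cooman, G., \& Miranda, E. (2007). Symmetry of models versus models of symmetry. In \emph{Probability and Inference: Essays in Honour of Henry E. Kyburg, Jr.} College Publications.

Fagin, R., Halpern, J. Y., \& Megiddo, N. (1990). A logic for reasoning about probabilities. \emph{Information and Computation}, 87, 78--128.

Grize, Y. L., \& Fine, T. L. (1987). Continuous lower probability-based models for stationary processes with bounded and divergent time averages. \emph{Annals of Probability}, 15, 783--803.

Halpern, J. Y., \& Pucella, R. (2002). A logic for reasoning about upper probabilities. \emph{Journal of Artificial Intelligence Research}, 17, 57--81.

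Karimov, T., Ouaknine, J., \& Worrell, J. (2026). Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.

Neumann, E. (2021). Decision problems for linear recurrences involving arbitrary real numbers. \emph{Logical Methods in Computer Science}, 17(3).

Ouaknine, J., \& Worrell, J. (2014). Ultimate Positivity is decidable for simple linear recurrence sequences. In \emph{Proc.\ ICALP}.

Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. arXiv:math/0108081.

Rungger, M., \& Tabuada, P. (2017). Computing robust controlled invariant sets of linear systems. \emph{IEEE Transactions on Automatic Control}, 62. arXiv:1601.00416.

Siegelmann, H. T., \& Sontag, E. D. (1995). On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 132--150.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

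Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\endgroup
\end{document}
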